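# Universal Sequential Testing for Nearly Typical Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal sequential outlier hypothesis testing is considered when the outlier distributions may approach the typical distribution and the error probability is either fixed or vanishing. The optimal expected sample size is determined to first order by one formula. It covers identical and distinct outliers, with the typical distribution known or unknown. A generalized likelihood test with data-dependent thresholds attains the formula, and no test improves on it at more than a vanishing fraction of scales, apart from the saving obtained by guessing. Identical outliers are shown to share the iterated-logarithm cost of an unknown separation, and over a range of parameters that cost disappears. For distinct outliers the cost is governed by ratios of successive separations. As a consequence, making one outlier more conspicuous can slow identification by an unbounded factor, and with $K$ outliers the usual $\log\log$ can drop to a $2K$-fold iterated logarithm.

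## I. INTRODUCTION

In outlier hypothesis testing, $M$ independent sequences are observed over a finite alphabet $\mathcal Y$. Most follow a typical distribution $\pi$, and at most $K<M/2$ follow something else. A universal test must name these outliers without knowing their distributions, and possibly without knowing $\pi$.

Li, Nitinawarat and Veeravalli introduced the problem for fixed sample sizes [2] and then treated it sequentially [1]. Their sequential test compares generalized likelihoods using the threshold $\log T+(M+1)|\mathcal Y|\log(n+1)$ at time $n$. For fixed distributions and $T\to\infty$, it needs at most about $(\log T)/\alpha$ observations, where $\alpha$ is the divergence to the nearest wrong hypothesis. Diao and Zhou [3] later obtained optimal exponents under universality constraints, again for fixed distributions.

A central feature of the model in [1] is that outliers may be arbitrarily close to typical, but these asymptotics do not show what closeness costs. For one sequence, the cost is Farrell's factor $\log\log(1/\alpha)$ [4]. We ask what happens with several outliers: does each pay this cost, or can they help one another?

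They can help, and we determine by how much. For example, let $\pi$ be known and let there be $K$ identical outliers with $D=D(\mu\|\pi)$ small. The optimal sample size at error probability $1/T$ is then
$$
\frac1D\max\Big\{\log T,\ \frac{\log T+\log\log(1/D)}{K}\Big\}.
$$
If the outliers are distinct, with divergences $D_1\le\dots\le D_K$, it is
$$
\max_{1\le j\le K}\frac{\log T+\log\big(1+\log(1+\Sigma_{j+1}/\Sigma_j)\big)}{\Sigma_j},
$$
where $\Sigma_j=D_1+\dots+D_j$ and $\Sigma_{K+1}=1$. In effect, each outlier tells the test at what scale to look for the next weaker one.

The study of small separations began with Farrell [4] and with Robbins and Siegmund [5]. The most general results we know are those of Agrawal, Ram and Ramdas [6], for one composite null hypothesis. They treat vanishing error and vanishing separation as two separate limits, the second up to constant factors. A related result for robust testing is in [7]. For identification problems, the thresholds of Kaufmann and Koolen [8] grow like $\log\log n$, which corresponds to a sample size $(\log T+c\log\log(1/\alpha))/\alpha$. The instance-wise bounds for best-arm identification [9]–[11] also keep an iterated logarithm of the smallest gap, and they hold up to constant factors. To first order, our formula never exceeds $(\log T+\log\log(1/\alpha))/\alpha$ as $\alpha\to0$, and it can be smaller by an unbounded factor. It has the sharp constant and holds in every joint limit. We know of no earlier result in which ratios of separations replace the separation itself.

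Several tools are borrowed. The test has the structure of closed testing [12]. Its analysis uses geometric epochs [13], reverse submartingales as in [14], and a multinomial inequality from [15]. The converse uses disjoint time windows as in [4], [6], [9].

Section II gives the definitions and the general formula. Sections III and IV treat identical and distinct outliers. Section V applies the method to an unknown number of distinct outliers. All proofs are in the Appendix.

## II. PRELIMINARIES

Fix $M\ge3$, $1\le K<M/2$ and a finite alphabet $\mathcal Y$ with at least two symbols. Logarithms are natural. A *configuration* is a vector $P=(P_1,\dots,P_M)$ of distributions on $\mathcal Y$. Under $\mathbb P_P$ the sequences are independent, and the $i$-th is i.i.d. with law $P_i$. We write $D(P\|Q)=\sum_iD(P_i\|Q_i)$ for relative entropy, and $\gamma_n$ for the vector of empirical distributions at time $n$. A known $\pi$ is assumed to have full support.

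Let $\mathcal A$ be the family of subsets of $\{1,\dots,M\}$ of size at most $K$, including $\emptyset$. For $A\in\mathcal A$, let $F_A$ be the set of configurations $Q$ such that:

- the $Q_j$ with $j\notin A$ are all equal, and equal to $\pi$ if $\pi$ is known;
- in the model with identical outliers only, the $Q_i$ with $i\in A$ are also all equal.

Write $B\preceq A$ if $F_B\subseteq F_A$, and $B\prec A$ if also $B\neq A$. Since $2K<M$, we have $F_A\cap F_B=F_{A\wedge B}$ for a set $A\wedge B\in\mathcal A$. For identical outliers, $A\wedge B=\emptyset$ whenever $A\ne B$. For distinct outliers, $A\wedge B=A\cap B$, so $\preceq$ is inclusion. The *outlier set* of $P$ is the least $S$ with $P\in F_S$.

Let $\Pi_AP\in F_A$ be obtained from $P$ by averaging each group of components that $F_A$ requires to be equal. If $\pi$ is known, the components outside $A$ are replaced by $\pi$ instead. Define
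$$
d_A(P)=D(P\|\Pi_AP)=\min_{Q\in F_A}D(P\|Q),\qquad d_A^-(P)=\min_{B\prec A}d_B(P),
$$
with the convention $d_\emptyset^-=1$. We use the increasing functions
$$
\lambda(x)=\log\big(1+\log(1+x)\big),\qquad \psi(x)=x+\frac{x}{\sqrt{\log(e+x)}},\qquad x\ge0 .
$$
Note that $\psi(x)/x\to1$ as $x\to\infty$, and that
$$
\lambda(xx')\le\lambda(x)+\lambda(x').\tag{1}
$$

Let $P$ have outlier set $S\neq\emptyset$. The *wrong sets* are $\mathcal W=\{A\in\mathcal A:P\notin F_A\}=\{A:A\not\succeq S\}$. For $T\ge2$ put $L=\log T$ and
$$
n^*(P,T)=\max_{A\in\mathcal W}\frac{L+\Lambda_A(P)}{d_A(P)},\qquad 
\Lambda_A(P)=\lambda\Big(\frac{d_A^-(P)}{d_A(P)}\Big).\tag{2}
$$
Also put $\alpha=\min_{A\in\mathcal W}d_A(P)$. For identical outliers, $\alpha$ is the exponent $\alpha_S$ or $\overline\alpha_S$ of [1], according as $\pi$ is known or not.

Call $P$ *$\kappa$-regular* if all its entries are at least $\kappa>0$. Sample-size statements concern $\kappa$-regular configurations, with $M,K,\mathcal Y,\kappa$ and any known $\pi$ fixed. The symbols $o(1)$ and $\sim$ refer to the limit $n^*\to\infty$, **uniformly in $P$ and $T$**. This includes every limit in which $T\to\infty$ or $\alpha\to0$. Our tests do not depend on $\kappa$.

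## III. MODEL WITH IDENTICAL OUTLIERS

Here the outliers share a distribution $\mu\ne\pi$, and their number is anywhere from $0$ to $K$. A test consists of a stopping time $N$ and a nonempty set $\delta\in\mathcal A$ announced at that time. It may be randomized. It has *level* $1/T$ if
$$
\mathbb P_P\{N<\infty,\ \delta\ne S\}\le 1/T
$$
for every full-support $P$ in the model, where $S$ is the outlier set of $P$, possibly empty.

Thus a test should continue forever when there is no outlier. This is unavoidable under a uniform error guarantee, because a test that accepts the null hypothesis also does so when $\mu$ is close enough to $\pi$.

### A. Proposed Universal Test

Let
$$
G_A(n)=n\,d_A(\gamma_n),\qquad G_A^-(n)=n\,d_A^-(\gamma_n).
$$
The $G_A$ are the generalized likelihood statistics used in [1]. Say that $A$ is *excluded* at time $n$ if
$$
G_A(n)\ \ge\ \psi\big(\log T+\lambda(G_A^-(n))\big).\tag{3}
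$$
The stopping time is
$$
N^*=\min\{n:\text{for some hypothesis }S',\text{ every }A\in\mathcal A\setminus\{S'\}\text{ is excluded at time }n\},\tag{4}
$$
and the decision is any such $S'$. In this section the hypotheses $S'$ are the nonempty members of $\mathcal A$.

Here $G_\emptyset^-(n)=n$, while $G_A^-(n)=G_\emptyset(n)$ for $A\ne\emptyset$. So only the threshold for excluding the null hypothesis grows explicitly with time. The threshold for excluding a competing outlier set depends on how much evidence there is against the null.

### B. Performance of the Proposed Test

**Theorem 1.** *Let $\pi$ be known or unknown. The test (3), (4) has level $C_0/T$, where $C_0\geq1$ depends only on $M$, $|\mathcal Y|$ and, when it is known, $\pi$. Moreover,*
$$
\mathbb E_P[N^*]\le(1+o(1))\,n^*(P,T).
$$
*The same bound holds when the test is run with $C_0T$ in place of $T$, so that its level is $1/T$.*

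As in Farrell's theorem, the converse must allow exceptional scales (see Remark 1). Given $P$ and $T$, let $A$ attain the maximum in (2), and put $u=L+\Lambda_A(P)$. Define
$$
\mathcal N=\begin{cases}\{P\},&\Lambda_A(P)\le\sqrt u,\\[3pt]
\big\{\Pi_AP+u^{-k}(P-\Pi_AP):1\le k\le\lceil e^{\Lambda_A(P)}\rceil\big\},&\text{otherwise.}\end{cases}\tag{5}
$$
This family does not depend on the test. In the second case it consists of copies of $P$ in which the deviation from $F_A$ has been scaled down.

**Theorem 2.** *Let $\pi$ be known or unknown. For large $n^*(P,T)$, every $P'\in\mathcal N$ is $\kappa$-regular and has the same outlier set as $P$. Also $n^*(P',T)\,d_A(P')\sim n^*(P,T)\,d_A(P)$. Every test of level $1/T$ satisfies*
$$
\mathbb E_{P'}[N]\ge\Big(1-\frac1T-o(1)\Big)\,n^*(P',T)\tag{6}
$$
*for all but a fraction $o(1)$ of the $P'\in\mathcal N$. The $o(1)$ terms do not depend on the test.*

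**Corollary 1.** *For identical outliers,*
$$
n^*\sim\max\Big\{\frac{\log T}{\alpha},\ \frac{\log T+\lambda(1/d_\emptyset)}{d_\emptyset}\Big\}.\tag{7}
$$
*If $\pi$ is known, $d_\emptyset=|S|\,D(\mu\|\pi)$. If it is unknown, $d_\emptyset$ is asymptotic to $|S|(1-|S|/M)\,D(\mu\|\pi)$ as $\mu-\pi\to0$.*

The iterated logarithm is therefore paid only for establishing that outliers exist, a task in which all of them contribute evidence. For known $\pi$ and $|S|=K$, we have $\alpha=D(\mu\|\pi)$, and (7) gives the first formula of the Introduction. As long as $\log\log(1/\alpha)\le(K-1)\log T$, the test needs only $(\log T)/\alpha$ observations to first order. This is the benchmark of [1, Prop. 1] for a test that knows $\mu$.

**Remark 1.** Neither qualification in Theorem 2 can be dropped.

First, a test can be tuned to one particular $P$. It takes an extra look at a time $C(L+1)/\alpha$ and announces $S$ if $\|\gamma_n-P\|\le c\sqrt\alpha$. For suitable constants, Hoeffding's inequality shows that this adds at most $1/(2T)$ to the level and stops under $P$ with probability at least $1-1/(2T)$.

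Second, let $T<T'$ be fixed. A test may guess at once with probability $1/T-1/T'$, and otherwise run (4) at level $1/T'$. It has level $1/T$, and its expected sample size is at most $(1-1/T+1/T'+o(1))\,n^*$. So the factor $1-1/T$ is exact.

**Remark 2.** The test can be truncated at a horizon $f$, as in [1]. If $f\ge2n^*$ and $n^*$ is large, this adds at most $Ce^{-cf\alpha}$ to the error probability under $P$, by (15) below.

## IV. MODEL WITH DISTINCT OUTLIERS

Now each outlier $i\in S$ has its own distribution $\mu_i\neq\pi$. As in [1], it is known that $|S|=K$. A test announces a set of size $K$, and its level is the supremum of its error probability over full-support configurations with $K$ outliers.

### A. Proposed Universal Test

We use (3) and (4), with the sets $F_A$ of the distinct model and with the sets of size $K$ as hypotheses. Smaller sets must also be excluded, although they are not hypotheses. The threshold for a nonempty $A$ is determined by $G_A^-=\min_{i\in A}G_{A\setminus\{i\}}$, that is, by the least conspicuous member of $A$.

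### B. Performance of the Proposed Test

**Theorem 3.** *With $K$ distinct outliers and $\pi$ known or unknown, Theorem 1 holds as stated, and Theorem 2 holds with $1-2/T$ in place of $1-1/T$.*

The two bounds match whenever $T\to\infty$, however slowly. For fixed $T$ in this model, we do not determine the exact saving available from guessing.

Write $\log^{(r)}$ for the $r$-fold iterated logarithm.

**Corollary 2.** *Let $\pi$ be known, and let $D_1\le\dots\le D_K$ be the divergences $D(\mu_i\|\pi)$, $i\in S$. Put $\Sigma_j=D_1+\dots+D_j$ and $\Sigma_{K+1}=1$. Then*
$$
n^*\sim\max_{1\le j\le K}\frac{\log T+\lambda(\Sigma_{j+1}/\Sigma_j)}{\Sigma_j}.\tag{8}
$$
*For fixed $T$ and $D_1\to0$, the infimum of $n^*$ over the other $K-1$ outliers is asymptotic to $\log^{(2K)}(1/D_1)/D_1$.*

Table I evaluates (8) for two outliers.

**TABLE I.** Two outliers, $\pi$ known, $T$ fixed, $D_1\to0$.

| Second outlier | $D_1n^*$ is asymptotic to |
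|---|---|
| $D_2=D_1$ | $\tfrac12\log\log(1/D_1)$ |
| $D_2=D_1\log\log(1/D_1)$ | $\log\log\log\log(1/D_1)$ |
| $D_2$ fixed | $\log\log(1/D_1)$ |

**Remark 3.** The last two rows show that the problem is not monotone. Suppose $T>2$ and the second outlier is far from typical. By Theorem 3, every test then pays order $\log\log(1/D_1)$ at most scales of the first outlier. If the second outlier is made harder to see, as in the middle row, our test identifies *both* outliers faster by an unbounded factor. The iterated logarithm counts the scales that must be searched, and the search for one outlier can start from the scale of the next stronger one.

## V. APPLICATION TO AN UNKNOWN NUMBER OF DISTINCT OUTLIERS

The case of distinct outliers whose number is only known to be at most $K$ is left aside in [1], because of an impossibility result in [2]. With fewer than $K$ outliers, no uniformly reliable procedure can certify that it has found them all. It can still *flag* sequences as evidence accumulates.

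A flagging procedure has level $1/T$ if, under every full-support configuration with at most $K$ outliers, it ever flags a typical sequence with probability at most $1/T$. Let $N_S$ be the first time by which all members of $S$ have been flagged. Our procedure flags $i$ as soon as every $A\in\mathcal A$ with $i\notin A$ is excluded according to (3).

**Theorem 4.** *For $1\le|S|\le K$ and $\pi$ known or unknown, Theorems 1 and 2 hold for flagging procedures, with $N_S$ in place of the stopping time. For known $\pi$, formula (8) holds with $|S|$ in place of $K$.*

In particular, when $\pi$ is known, testing each sequence separately can be suboptimal by an unbounded factor, even though the sequences are independent and their outlier distributions are unrelated.

## APPENDIX

We treat all models together. Positive constants $C,c$ may change from line to line. In part A they depend only on $M$, $|\mathcal Y|$ and any known $\pi$. Afterwards they may also depend on $\kappa$.

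### A. Error probability

We use the following result [15, Thm. I.3]. If $\hat q$ is the empirical distribution of $n$ i.i.d. observations from $q$ on $\mathcal Y$, then
$$
\mathbb E\,e^{\theta nD(\hat q\|q)}\le(1-\theta)^{-(|\mathcal Y|-1)},\qquad 0\le\theta<1 .
$$
Put $m=M(|\mathcal Y|-1)$. Throughout this part, $Q$ has full support.

**Lemma 1.** *For $t>0$,*
$$
\mathbb P_Q\{\exists n\ge t:\ D(\gamma_n\|Q)\ge w/t\}\le e\,w^me^{-w},\qquad w\ge1,\tag{9}
$$
$$
\mathbb P_Q\{\exists n\in[t,et):\ nD(\gamma_n\|Q)\ge w\}\le Cw^{m+1}e^{-w},\qquad w\ge2.\tag{10}
$$

*Proof.* Let $\theta=1-1/w$. The sequence $\gamma_n$ is a reverse martingale. By convexity, $\exp\{\theta\lceil t\rceil D(\gamma_n\|Q)\}$, $n\ge\lceil t\rceil$, is a reverse submartingale. Doob's inequality and the cited bound give the estimate $e^{-\theta w}(1-\theta)^{-m}$, which is (9).

For (10), cover $[t,et)$ by $\lceil w\rceil$ intervals $[t',t'e^{1/w})$. On each of them the event implies $D(\gamma_n\|Q)\ge(w-1)/t'$, and (9) applies. ∎

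Let $H^2(Q,R)=\sum_{i,y}\big(\sqrt{Q_i(y)}-\sqrt{R_i(y)}\big)^2$. Then $H$ is a metric and $H^2\le D$. Put $h_A=\min_{R\in F_A}H^2(Q,R)$. The next lemma says that until time $1/h_A$, the statistic $G_A$ behaves almost as if $A$ were correct.

**Lemma 2.** *For $A\in\mathcal A$, $t>0$ and $x\ge0$,*
$$
\mathbb P_Q\{\exists n\in[t,et):\ nh_A\le1,\ G_A(n)\ge\psi(x)\}\le Ce^{-x}(1+x)^{-3}.
$$

*Proof.* Let $Q'=\Pi_AQ$. Every ratio $Q_i(y)/Q_i'(y)$ is at most $\beta$, where $\beta=M$ for unknown $\pi$ and $\beta=\max\{M,1/\min_y\pi(y)\}$ for known $\pi$.

We first show that $H^2(Q,Q')\le4h_A$. Fix $R\in F_A$, a symbol $y$ and a group of averaged components. Let $v,v',r$ be the vectors of square roots of the $y$-entries of $Q,Q',R$ over this group. Both $v'$ and $r$ are constant nonnegative vectors, and $\|v'\|=\|v\|$. Hence
$$
\|v'-r\|=\big|\|v\|-\|r\|\big|\le\|v-r\|,
$$
so $\|v-v'\|\le2\|v-r\|$. On components fixed at $\pi$ we have $Q'=R$. Summing proves the claim, and therefore
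$$
\chi^2:=\sum_{i,y}\frac{(Q_i(y)-Q_i'(y))^2}{Q'_i(y)}\le4\beta H^2(Q,Q')\le16\beta h_A .
$$

Let $E$ be the event in the lemma. Unless it is empty, it is determined by the first $n_1$ observations for some $n_1$ with $n_1h_A\le1$. For $p\ge2$ and $0\le z\le\beta$, Taylor's theorem gives
$$
z^p\le1+p(z-1)+\tfrac12p^2\beta^{p-2}(z-1)^2 .
$$
So the likelihood ratio of $Q$ to $Q'$ on these observations has $p$-th moment, under $Q'$, at most
$$
\exp\{n_1p^2\beta^{p-2}\chi^2/2\}\le\exp\{8p^2\beta^p\}.
$$

Put $w=\psi(x)$. Since $G_A(n)\le nD(\gamma_n\|Q')$, Hölder's inequality and (10) under $Q'$ give
$$
\mathbb P_Q(E)\le\big(Cw^{m+1}e^{-w}\big)^{1-1/p}\,e^{8p\beta^p}.
$$
For $w\ge\beta^4$, take $p=\log w/(2\log\beta)$, so that $\beta^p=\sqrt w$. The bound is then at most $\exp\{-w+Cw/\log w\}$. By the definition of $\psi$, this is at most $e^{-x}(1+x)^{-3}$ for large $x$. Bounded $x$ is covered by enlarging $C$. ∎

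**Lemma 3.** *If $Q\in F_S$, then*
$$
\mathbb P_Q\{\exists n:\text{ every }A\preceq S\text{ is excluded at time }n\}\le C/T .
$$

*Proof.* Let $A_0=S$, and let $A_{r+1}$ minimize $h_B$ over $B\prec A_r$. The chain ends at $A_\ell=\emptyset$ for some $\ell\le K$. Put $\tau_r=1/h_{A_{r+1}}$ for $r<\ell$, and $\tau_\ell=1$. Since $h_{A_0}=0$, the windows
$$
W_r=\{n:\ n\ge\tau_r,\ nh_{A_r}\le1\},\qquad 0\le r\le \ell,
$$
cover all positive integers: given $n$, take the largest $r$ with $nh_{A_r}\le1$. It suffices to show that $A_r$ is excluded at some time in $W_r$ with probability at most $C/T$.

Fix a nonempty window, and write $A=A_r$, $\tau=\tau_r$ and $k_0=\lceil\log(8L+8)\rceil$. We claim that, outside an event of probability $C/T$,
$$
G_A^-(n)\ge n/(4\tau)\qquad\text{for all }n\ge\tau e^{k_0}.\tag{11}
$$
For $r=\ell$ this is immediate. For $r<\ell$, apply (9) with $t=\tau e^{k_0}$ and $w=e^{k_0}/4\ge2L+2$. Outside an event of probability $C/T$, it gives $D(\gamma_n\|Q)<1/(4\tau)$ for all these $n$. For each $B\prec A$, the triangle inequality for $H$ gives
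$$
1/\tau\le h_B\le2D(\gamma_n\|Q)+2d_B(\gamma_n).
$$
Thus $d_B(\gamma_n)\ge1/(4\tau)$, proving (11).

Divide $W_r$ into the epochs $[\tau e^k,\tau e^{k+1})$, $k\ge0$. For $k<k_0$, exclusion requires $G_A(n)\ge\psi(L)$. For $k\ge k_0$, given (11), it requires $G_A(n)\ge\psi(L+\lambda_k)$, where $\lambda_k=\lambda(e^k/4)$. By Lemma 2, these events have total probability at most
$$
\frac CT\left[\frac{k_0}{(1+L)^3}+\sum_{k\ge0}\frac{e^{-\lambda_k}}{(1+\lambda_k)^3}\right].
$$
The bracket is bounded, because $e^{\lambda_k}/k\to1$. ∎

The level statements follow. In Sections III and IV, every hypothesis is maximal for $\preceq$. A wrong decision therefore requires that all $A\preceq S$ be excluded at one time. In Section V, flagging some $i\notin S$ requires the same.

### B. Geometry of the hypotheses

The map $\Pi_A$ is the Euclidean orthogonal projection onto the affine hull of $F_A$. Put $\rho_A(X)=\|X-\Pi_AX\|$.

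**Lemma 4.**

(a) *On $\kappa/2$-regular configurations, $c\rho_A^2\le d_A\le C\rho_A^2$, and $\sqrt{d_A}$ is Lipschitz.*

(b) *For $X\in F_A$, we have $\rho_{A\wedge B}(X)\le C\rho_B(X)$.*

(c) *As $n^*\to\infty$, we have $n^*\alpha\to\infty$.*

*Proof.* (a) On regular configurations, relative entropy is comparable to squared Euclidean distance. The derivative of $d_A$ along the simplices is $\log(X/\Pi_AX)$, taken entrywise. Its norm is at most $C\rho_A(X)\le C\sqrt{d_A(X)}$, which gives the Lipschitz bound.

(b) Take a point of $F_\emptyset$ as origin. On the affine hull of $F_A$, the functions $\rho_B$ and $\rho_{A\wedge B}$ are seminorms with the same kernel. Hence they are equivalent.

(c) Suppose $n^*\alpha\le b$. Choose $A_0\in\mathcal W$ attaining $\alpha$, and successively $A_{r+1}\prec A_r$ attaining $d^-_{A_r}$, until $\emptyset$ is reached. All these sets are in $\mathcal W$, so (2) gives
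$$
\lambda(d_{A_r}^-/d_{A_r})\le b\,d_{A_r}/\alpha .
$$
By induction, each $d_{A_r}^-/\alpha$ is bounded in terms of $b$. At the last step this bounds $1/\alpha$, and hence also $n^*\le b/\alpha$. ∎

We will use repeatedly that $\alpha\le C$ and $1/\alpha=o(n^*)$. In particular, replacing $T$ by $C_0T$ changes $n^*$ by $o(n^*)$.

### C. Upper bound on the sample size

Fix $\varepsilon\in(0,1]$. By Lemma 4(a), there is $\eta>0$ such that $\|\gamma_n-P\|\le\eta\sqrt\alpha$ implies
$$
\frac{d_A(P)}{1+\varepsilon/2}\le d_A(\gamma_n)\le2d_A(P)\qquad\text{for all }A\in\mathcal W.\tag{12}
$$
Suppose (12) holds at a time $n\ge(1+\varepsilon)n^*$. Fix $A\in\mathcal W$, and put $z=nd_A(P)\ge n^*\alpha$. Every $B\prec A$ is also in $\mathcal W$, so $G_A^-(n)\le2nd_A^-(P)$. By (1) and (2),
$$
L+\lambda(G_A^-(n))\le L+\Lambda_A(P)+\lambda(2z)\le\frac z{1+\varepsilon}+\lambda(2z).\tag{13}
$$
Lemma 4(c) gives $z\to\infty$. Thus, once $n^*$ is large,
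$$
\psi\big(L+\lambda(G_A^-(n))\big)\le\frac z{1+\varepsilon/2}\le G_A(n).\tag{14}
$$

So all wrong sets are excluded at time $n$. In Sections III and IV this gives $N^*\le n$. In Section V it gives $N_S\le n$, since a set omitting any $i\in S$ is wrong. Writing $N$ for either time, Hoeffding's inequality yields
$$
\mathbb P_P\{N>n\}\le Ce^{-c\eta^2n\alpha},\qquad n\ge(1+\varepsilon)n^* .\tag{15}
$$
Summing over $n$ gives $\mathbb E_P[N]\le(1+\varepsilon)n^*+C/(\eta^2\alpha)$. Since $1/\alpha=o(n^*)$ and $\varepsilon$ is arbitrary, the upper bounds in Theorems 1, 3 and 4 follow. ∎

### D. Lower bound on the sample size

Let $A$ and $u$ be as in (5), and let $Q=\Pi_AP$. Then $u=n^*d_A(P)\ge n^*\alpha\to\infty$. Put $\varepsilon=u^{-1/4}$.

**Step 1: consequences of the level constraint.** For a flagging procedure, set $N=N_S$ and $\delta=S$. The probability of an event determined by finitely many observations is continuous in the configuration. Hence the error guarantee for an outlier set $S'$ extends to all of $F_{S'}$. It follows that
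$$
\mathbb P_Q\{N<\infty,\ \delta=S\}\le1/T,\qquad\text{and, if }A\prec S,\quad \mathbb P_Q\{N<\infty\}\le b/T.\tag{16}
$$
Here $b=1$ in Sections III and V, and $b=2$ in Section IV. Indeed, in Sections III and V the set $A$ is itself an admissible outlier set. In Section IV, $Q\in F_{S'}$ for some hypothesis $S'\ne S$. If $A\prec S$, then $Q$ also lies in $F_S$, and we add the two error guarantees.

**Step 2: change of measure.** Let $P'\ne Q$ be $\kappa$-regular, and let $d=D(P'\|Q)$. Under $P'$, the log-likelihood ratio of $P'$ to $Q$ has increments of mean $d$ and variance at most $Cd$. By Kolmogorov's inequality, it exceeds $(1-\varepsilon/2)u$ by time $(1-\varepsilon)u/d$ with probability at most $C/(\varepsilon^2u)$. Therefore every event $E\subseteq\{N\le(1-\varepsilon)u/d\}$ determined at time $N$ satisfies
$$
\mathbb P_{P'}(E)\le e^{(1-\varepsilon/2)u}\,\mathbb P_Q(E)+C/\sqrt u.\tag{17}
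$$

Suppose first that $\Lambda_A(P)\le\sqrt u$, so that $L\ge u-\sqrt u$. Apply (16) and (17) with $P'=P$ and $E=\{N\le(1-\varepsilon)n^*,\ \delta=S\}$. They give
$$
\mathbb P_P(E)\le e^{\sqrt u-u^{3/4}/2}+C/\sqrt u=o(1).
$$
Adding the error probability under $P$ gives $\mathbb P_P\{N\le(1-\varepsilon)n^*\}\le1/T+o(1)$, which proves (6). From now on, assume $\Lambda_A(P)>\sqrt u$.

**Step 3: the value of $n^*$ on $\mathcal N$.** Let $J=\lceil e^{\Lambda_A(P)}\rceil$ and $P^t=Q+t(P-Q)$ for $0<t\le1$. These configurations are $\kappa$-regular, and $\Pi_AP^t=Q$. Since $d_A^-(P)/d_A(P)\to\infty$ and $d_A^-$ is bounded, $\rho_A(P)\to0$. We examine each $B\in\mathcal A$.

If $B\not\succeq A$, then $A\wedge B\prec A$. By Lemma 4,
$$
\rho_B(Q)\ge c\,\rho_{A\wedge B}(Q)\ge c\big(\rho_{A\wedge B}(P)-\rho_A(P)\big).
$$
Thus $\rho_B(Q)/\rho_A(P)\to\infty$. As $\|P^t-Q\|\le\rho_A(P)$, we obtain, uniformly in $t$,
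$$
c\,d_B(P)\le d_B(P^t)\le C\,d_B(P),\qquad d_B(P)/d_A(P)\to\infty.\tag{18}
$$
In particular $A\prec S$, because $d_S(P)=0$.

If $B\succeq A$, then $\Pi_B$ fixes $Q$. Hence $P^t-\Pi_BP^t=t(P-\Pi_BP)$, and both $P^t$ and $\Pi_BP^t$ lie within $\rho_A(P)$ of $Q$. The quadratic expansion of relative entropy gives, uniformly in $t$,
$$
d_B(P^t)=(1+o(1))\,t^2d_B(P).\tag{19}
$$
By (18) and (19), $P^t$ lies in exactly the same sets $F_B$ as $P$. So its outlier set is $S$.

Now let $u^{-J}\le t\le u^{-1}$, and consider the terms of (2) at $P^t$.

- *$B\not\succeq A$.* Estimate (18) applies to $B$ and to all its predecessors. So the term is $O(n^*(P,T))=o(t^{-2}n^*(P,T))$.

- *$B\succ A$ and $B\in\mathcal W$.* A set $B'$ attaining $d_B^-(P)$ has $d_{B'}(P)\le d_A(P)$, so $B'\succeq A$ by (18). Then (19) and (1) give $\Lambda_B(P^t)\le\Lambda_B(P)+C$. The term is therefore at most $(1+o(1))\,t^{-2}n^*(P,T)$.

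- *$B=A$.* Passing from $P$ to $P^t$ multiplies $d_A^-/d_A$ by a factor between $c$ and $Cu^{2J}$. Hence $\Lambda_A(P^t)\ge\Lambda_A(P)-C$, and
$$
e^{\Lambda_A(P^t)}\le e^{\Lambda_A(P)}+C+2J\log u\le Ce^{\Lambda_A(P)}\log u .
$$
So $\Lambda_A(P^t)=\Lambda_A(P)+o(u)$, and the term is asymptotic to $u/d_A(P^t)$, hence to $t^{-2}n^*(P,T)$.

We conclude that
$$
n^*(P',T)\sim u/d_A(P')\qquad\text{uniformly over }P'\in\mathcal N.\tag{20}
$$

**Step 4: disjoint time windows.** For $0\le k\le J$, let $P^{(k)}=Q+u^{-k}(P-Q)$ and $n_k=(1-\varepsilon)u/d_A(P^{(k)})$. By (19), the $n_k$ increase, and $n_{k-1}D(P^{(k)}\|Q)\le2/u$. Pinsker's inequality and (16) give
$$
\mathbb P_{P^{(k)}}\{N\le n_{k-1}\}\le b/T+u^{-1/2}.
$$
The events $E_k=\{n_{k-1}<N\le n_k\}$ are disjoint, so their $\mathbb P_Q$-probabilities sum to at most $b/T$. Since $JT\ge e^u$, averaging (17) gives
$$
\frac1J\sum_{k=1}^J\mathbb P_{P^{(k)}}(E_k)\le b\,e^{-\varepsilon u/2}+C/\sqrt u\le C/\sqrt u .
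$$
By Markov's inequality, $\mathbb P_{P^{(k)}}(E_k)\le u^{-1/4}$ for all but a fraction $Cu^{-1/4}$ of the indices. For each remaining index,
$$
\mathbb P_{P^{(k)}}\{N>n_k\}\ge1-b/T-o(1).
$$
Together with (20), this proves the lower bounds in Theorems 2, 3 and 4. ∎

### E. The explicit formulas

*Proof of Corollary 1.* For $A\ne\emptyset,S$, we have $A\wedge S=\emptyset$. Lemma 4(a) and (b) give $d_\emptyset(P)\le Cd_A(P)$, so $\Lambda_A\le C$. Thus (2) and (7) differ by $O(1/\alpha)=o(n^*)$.

The value of $d_\emptyset$ for known $\pi$ is immediate. For unknown $\pi$, put $s=|S|$ and $\nu=(s\mu+(M-s)\pi)/M$. Then
$$
d_\emptyset=sD(\mu\|\nu)+(M-s)D(\pi\|\nu),
$$
and a quadratic expansion gives the stated equivalent. ∎

*Proof of Corollary 2 and of the last statement of Theorem 4.* Put $\Delta_i=D(P_i\|\pi)$. Then $\alpha=D_1$ and $d_A=\sum_{i\notin A}\Delta_i$. For $A\ne\emptyset$, we have $d_A^-=d_A+\min_{i\in A}\Delta_i$.

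If this minimum is at most $d_A$, then $\Lambda_A\le\lambda(2)$. The term of $A$ then exceeds the $j=1$ term of (8) by at most $\lambda(2)/D_1=o(n^*)$. Otherwise, $A$ consists of the $|A|$ strongest outliers. These sets, together with $\emptyset$, give exactly the terms of (8). This argument applies to any size of $S$.

For the infimum, fix $T$. Let $x$ be $D_1$ times the right side of (8), so that $x\to\infty$ by Lemma 4(c). Put $R_j=\Sigma_j/D_1$, so that $R_1=1$ and $R_{K+1}=1/D_1$. The inequalities $\lambda(R_{j+1}/R_j)\le xR_j$ imply
$$
xR_{j+1}\le\exp\exp(xR_j+1).
$$
Iterating downward from $xR_{K+1}\ge1/D_1$ gives $x\ge\log^{(2K)}(1/D_1)-O(1)$.

Conversely, take $R_j=\log^{(2K+2-2j)}(1/D_1)$ for $2\le j\le K$. The resulting $D_j$ are increasing in $j$ and tend to zero, so they are realized by distributions near $\pi$. The terms of (8) with $j\ge2$ are then $O(1/D_1)$, and the first term is asymptotic to $\log^{(2K)}(1/D_1)/D_1$. ∎
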